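# Beating Maximum Entropy: Concentration and the Empirical Game for General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence over a finite alphabet is known to satisfy $k$ empirical moment constraints, and must be predicted under a loss with a smooth generalized entropy. We determine how much can be gained over the Maximum Entropy act. Let $\lambda_1,\dots,\lambda_k$ be the curvatures of the entropy in the standardized constraint values. If the length $n$ is known, the best guaranteed gain is $\frac12\sum_i\lambda_i\log n+O(1)$, and Nature's optimal distribution obeys a strong conditional limit theorem. If $n$ is unknown, a gain is possible exactly when $k\ge3$. An increasing gain $g_n$ can then be guaranteed if and only if $\sum_n n^{-k/2}e^{(k-2)g_n/(2\gamma)}<\infty$, where $\gamma>0$ solves $\sum_i\lambda_i/(\lambda_i+\gamma)=2$. The test extends to approximate constraints. The optimal rate is reached by a James–Stein correction of Maximum Entropy.

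## 1 Introduction

Two arguments are commonly offered for the Maximum Entropy (MaxEnt) Principle. The first is concentration: a sample conditioned on a constraint resembles a sample from the MaxEnt distribution (Jaynes, 1978; Van Campenhout and Cover, 1981). The second is minimaxity: MaxEnt gives the best worst-case predictions against distributions that satisfy the constraint (Topsøe, 1979). Grünwald and Dawid (2004) extended the second argument to general losses.

Grünwald (2008) connected the two arguments through the *empirical game*, in which Nature chooses an individual sequence. For logarithmic loss he found that MaxEnt can be beaten at all sample sizes simultaneously if there are at least three constraints, and not otherwise. This leaves open how large the improvement can be, whether it survives when the constraint holds only approximately, and what happens under other losses.

We answer these questions for all losses whose entropy is smooth and curved at an interior MaxEnt distribution. Sections 2 and 3 describe the results and the setting. Section 4 treats the game with known horizon and extends the concentration argument to generalized entropies. Section 5 contains the main theorem, an exact description of the gains that can be guaranteed when the horizon is unknown.

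## 2 Informal Overview

**Maximum Generalized Entropy.** Let $L(x,a)$ be the loss of act $a$ on an outcome $x$ in a finite set $\mathcal X$. The generalized entropy of a distribution $P$ is $H(P)=\inf_aE_PL(X,a)$. For $T:\mathcal X\to\mathbb R^k$, put
$$h(t)=\max\{H(P):E_PT=t\}.$$
Fix $\tilde t$. Let $\tilde P$ attain $h(\tilde t)$, and let $\tilde a$, the *MaxEnt act*, be a Bayes act against $\tilde P$. The logarithmic loss relative to a prior $Q$ is $L(x,p)=-\log(p(x)/q(x))$. It gives $H(P)=-D(P\|Q)$, where $D$ is Kullback–Leibler divergence, and so yields ordinary MaxEnt. Our logarithms are natural.

**The Empirical Game.** Write
$$Y=T-\tilde t,\qquad S_n=\sum_{i\le n}Y(x_i),\qquad \mathcal C_n=\{x^n:S_n=0\}.$$
Nature picks a sequence in $\mathcal C_n$. Statistician uses a *strategy*, which chooses each act $a_i$ as a function of $x^{i-1}$. Its *gain* over MaxEnt is
$$G_n=\sum_{i\le n}\big(L(x_i,\tilde a)-L(x_i,a_i)\big).$$
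The MaxEnt act loses exactly $nH(\tilde P)$ on every sequence in $\mathcal C_n$. For logarithmic loss and known $n$, the minimax strategy is the conditioned prior $Q^n(\cdot\mid\mathcal C_n)$, which gains $\frac k2\log n+O(1)$. By mixing these strategies over $n$, Grünwald (2008) gained $(\frac k2-1)\log n-O(\log\log n)$ without knowing $n$.

**Our Results.** Let $\Sigma$ be the covariance matrix of $T$ under $\tilde P$, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $-\Sigma\,\nabla^2h(\tilde t)$. Define $\kappa$, and for $k\ge3$ define $\gamma>0$, by
$$\kappa=\frac12\sum_{i=1}^k\lambda_i,\qquad\qquad\sum_{i=1}^k\frac{\lambda_i}{\lambda_i+\gamma}=2.\tag{1}$$
The second equation has a positive root exactly when $k\ge3$. For logarithmic loss all $\lambda_i$ equal $1$, so $\kappa=k/2$ and $\gamma=k/2-1$.

With known horizon, the optimal gain is $\kappa\log n+O(1)$ (Theorem 4.1). The role of the conditioned prior is taken by the distribution on $\mathcal C_n$ of largest generalized entropy. Under it, the first $o(n)$ outcomes are asymptotically indistinguishable from a sample from $\tilde P$ (Theorem 4.3).

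With unknown horizon, nothing can be gained if $k\le2$ (Theorem 5.1). For $k\ge3$, Theorem 5.2 decides for every increasing target whether it can be guaranteed. In particular,
$$\gamma\log n-c\log\log n\ \text{ can be guaranteed}\iff c>\frac{2\gamma}{k-2}.$$
Suppose instead that the average of $T$ is only known to be within $n^{-1/2}(\log n)^{-c}$ of $\tilde t$. Then MaxEnt can be beaten if and only if $c>1/(k-2)$.

## 3 Mathematical Preliminaries

**The Constraint and the Loss.** The loss is bounded below and may equal $+\infty$. We assume two conditions throughout.

**Condition 1.** The vectors $Y(x)$ generate a discrete subgroup $\Lambda\subset\mathbb R^k$ of rank $k$, and $\tilde P$ has full support.

**Condition 2.** $H$ is finite and continuous on the simplex. Near $\tilde P$ it is $C^3$ with negative definite Hessian, and every distribution near $\tilde P$ has a Bayes act.

The logarithmic, Brier and spherical scores satisfy Condition 2 at every $\tilde P$ of full support. We do not assume that the loss is convex or mixable.

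By Condition 1, $\Sigma$ is invertible. After a linear change of $T$, which preserves the $\lambda_i$, we assume $\Sigma=I$. Put
$$M=-\nabla^2h(\tilde t),\qquad A=M^{-1},\qquad b=\max_x|Y(x)|.$$
Lemma 3.1 shows that $M$ exists and is positive definite. We use $\tilde P$ and $\tilde E$ also for i.i.d. sequences. The letters $c,C$ denote positive constants that may change from line to line.

**One Round of the Game.** If $a$ is Bayes against $P$ and $P$ is near $\tilde P$, then $P'\mapsto E_{P'}L(X,a)$ is the tangent plane of $H$ at $P$. At $P=\tilde P$ this plane is constant on $\{E_{P'}Y=0\}$, which is why $\tilde a$ loses $nH(\tilde P)$ on $\mathcal C_n$.

The *gain* of an act $a$ is the function $L(\cdot,\tilde a)-L(\cdot,a)$. For $f:\mathcal X\to\mathbb R$, define
$$d(P)=E_PL(X,\tilde a)-H(P),\qquad \mathcal E[f]=\max_P\{E_Pf-d(P)\},$$
and let $\operatorname{osc}f=\max f-\min f$. The function $d$ is convex, bounded and nonnegative. The $P$-expected gain of any act is at most $d(P)$. The functional $\mathcal E$ is monotone and commutes with adding constants. For $u:\mathbb R^k\to\mathbb R$, write
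$$\mathcal Nu=\Delta u+\langle A\nabla u,\nabla u\rangle .$$

**Lemma 3.1.** *There are $\delta_0,\eta>0$ such that the following hold for every sufficiently large $\zeta$.*

*(a) If $\operatorname{osc}f\le\delta_0$, some act has gain $f-\mathcal E[f]$.*

*(b) For every act and every $f$, there is an $x$ at which the gain is at most $f(x)-\mathcal E[f]$.*

*(c) $D(P\|\tilde P)/\zeta\le d(P)\le D(P\|\tilde P)/\eta$. Consequently $\mathcal E[f]\le\zeta^{-1}\log\tilde Ee^{\zeta f}$, and $e^{\eta G_n}$ is a $\tilde P$-supermartingale for every strategy.*

*(d) $M$ is positive definite. For small $v\in\mathbb R^k$ there is a distribution $P_v=\tilde P+O(|v|)$ with $E_{P_v}Y=v$ and $d(P_v)=\frac12\langle Mv,v\rangle+O(|v|^3)$.*

*(e) If $u$ is $C^3$ and $\|\nabla^ju\|\le D_j$ within distance $b$ of $z$ for $j=1,2,3$, then*
$$\mathcal E[u(z+Y)]-u(z)=\tfrac12\mathcal Nu(z)+O(D_3+D_1D_2+D_1^3).\tag{2}$$

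**Proof.** Work modulo constant functions. For small $f$, the inverse function theorem gives a solution $P^f$ of $\nabla d(P)=f$ that is $C^2$ in $f$. By convexity it attains $\mathcal E[f]$. The expected gain of its Bayes act is the tangent plane of $d$ at $P^f$, namely $P\mapsto E_Pf-\mathcal E[f]$. This proves (a). For (b), take expectations under a distribution attaining $\mathcal E[f]$.

Both $d(P)$ and $D(P\|\tilde P)$ lie between constant multiples of $|P-\tilde P|^2$. This holds near $\tilde P$ by Taylor's theorem, and elsewhere by convexity and boundedness. The rest of (c) follows from the identity $\log\tilde Ee^f=\max_P\{E_Pf-D(P\|\tilde P)\}$, which remains valid if $f$ takes the value $-\infty$.

The gradient of $\mathcal E$ at small $f$ is $P^f$. So $\mathcal E$ is $C^3$ near $0$, and
$$\mathcal E[f]=\tilde Ef+\tfrac12B(f,f)+O((\operatorname{osc}f)^3),\tag{3}$$
where $B$ is the inverse Hessian of $d$ at $\tilde P$. Since $\tilde Ef\le\mathcal E[f]\le\max f$, (3) holds for all $f$.

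The map $p\mapsto\mathcal E[\langle p,Y\rangle]$ has the positive definite Hessian $(B(Y_i,Y_j))_{ij}$ at $0$. It is the Legendre transform of $v\mapsto\min\{d(P):E_PY=v\}$, which equals $-h(\tilde t+v)$ up to an affine term. Hence $h$ is $C^3$ near $\tilde t$ and $A_{ij}=B(Y_i,Y_j)$. Taking $P_v=P^{\langle p,Y\rangle}$, with $p$ dual to $v$, proves (d).

For (e), apply (3) to $f=u(z+Y)-u(z)$. Here $f=O(D_1)$, $f=\langle\nabla u(z),Y\rangle+O(D_2)$, and $\tilde Ef=\frac12\Delta u(z)+O(D_3)$. $\square$

**The Random Walk.** Let $\Lambda_0$ be the lattice generated by the differences $Y(x)-Y(x')$, and let $\Lambda_n=nY(x)+\Lambda_0$, for any $x$. Then $S_n\in\Lambda_n$, and the cosets $\Lambda_n$ cycle through the finite group $\Lambda/\Lambda_0$. The local central limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) states that, for some $c_0>0$,
$$\sup_{z\in\Lambda_n}\Big|n^{k/2}\tilde P(S_n=z)-c_0e^{-|z|^2/(2n)}\Big|\to0.\tag{4}$$
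For $k\le2$, the walk returns to $0$ infinitely often, almost surely (Chung and Fuchs, 1951). For $k\ge3$ we need a version of the test of Dvoretzky and Erdős (1951). We include a proof because we assume only that the radii are nondecreasing.

**Lemma 3.2.** *Let $k\ge3$, and let $R_n\ge0$ be nondecreasing.*

*(a) For $R,j\ge1$ and all $z$, $\ \tilde P(\exists i\ge j:|z+S_i|\le R)\le C(R/\sqrt j)^{k-2}$.*

*(b) If $\sum_nR_n^{k-2}n^{-k/2}<\infty$, then $\sup_z\tilde P(\exists i\ge j:|z+S_i|\le R_i)\to0$ as $j\to\infty$.*

*(c) If this series diverges, then $|S_n|\le R_n$ infinitely often, almost surely.*

**Proof.** By (4), $\tilde P(|z+S_i|\le R)\le CR^ki^{-k/2}$ for $R\ge1$. So the expected number of visits to a ball of radius $R$ from time $j$ onward is at most $CR^kj^{1-k/2}$. The expected total number of visits is at most $CR^2$.

By Kolmogorov's inequality, a visit to the ball starts a run of at least $R^2$ visits to the concentric ball of radius $(1+\sqrt{2k})R$, with probability at least $1/2$. This gives (a).

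By monotonicity, the series converges if and only if
$$\sum_j\big(R_{2^j}2^{-j/2}\big)^{k-2}<\infty.\tag{5}$$
Part (b) follows by applying (a) on each dyadic block.

For (c), put $\rho_j=\min(R_{2^j},2^{j/2})$ and $e_j=(\rho_j2^{-j/2})^{k-2}$. Then $\rho_j\to\infty$ and $\sum e_j=\infty$. Fix $\ell$, and let $F_j=\{|S_{2^{j-1}}|\le\ell2^{j/2}\}$, so that $\tilde P(F_j^c)\le k/\ell^2$.

Condition on the first $2^{j-1}$ outcomes. On $F_j$, for large $j$, (4) shows that the expected number of $n\in[2^j,2^{j+1}]$ with $|S_n|\le\rho_j$ is at least $c_\ell\rho_j^2e_j$. Dividing by $C\rho_j^2$, the conditional probability that such an $n$ exists is at least $c'_\ell e_j$. Apply Lévy's conditional Borel–Cantelli lemma to even and odd $j$ separately. It gives infinitely many such $n$, almost surely on $\{\sum e_j1_{F_j}=\infty\}$.

Finally, if $F=\{\sum e_j1_{F_j}\le N\}$, then $\sum e_j\tilde P(F\cap F_j)\le N$, which forces $\tilde P(F)\le k/\ell^2$. Let $N\to\infty$ and then $\ell\to\infty$. $\square$

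## 4 The Concentration Theorems

In this section $n$ ranges over the values with $\mathcal C_n\neq\emptyset$. For a distribution $\Pi$ on sequences, let $\Pi_i$ be the conditional law of $X_i$ given the past. The generalized entropy of $\Pi$ is the least expected cumulative loss against it:
$$\mathbf H(\Pi)=E_\Pi\sum_iH(\Pi_i).$$
Let $P_n^*$ be any maximizer of this continuous function over the distributions on $\mathcal C_n$. It is a maximin strategy for Nature. For logarithmic loss, $P_n^*=Q^n(\cdot\mid\mathcal C_n)$.

**Theorem 4.1 (the concentration phenomenon for generalized entropies).** *Both $\mathbf H(P_n^*)$ and the minimax cumulative loss on $\mathcal C_n$ equal*
$$nH(\tilde P)-\kappa\log n+O(1).$$
*Moreover, every $\mathcal B\subset\mathcal X^n$ satisfies $P_n^*(\mathcal B)\le C\log(2n)/\log(1/\tilde P(\mathcal B))$.*

Thus an event whose probability under $\tilde P$ decays faster than every power of $n$ also becomes negligible under $P_n^*$.

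Call $E_\Pi\sum_id(\Pi_i)$ the *cost* of $\Pi$. Let $V_s(z)$ be the least cost of a distribution on $\{x^s:z+S_s=0\}$, with $V_s(z)=\infty$ if this set is empty.

**Lemma 4.2.** *(a) For all $s\ge1$ and $z$, some strategy has $G_s\ge\kappa\log s-C$ whenever $z+S_s=0$. Hence $V_s(z)\ge\kappa\log s-C$.*

*(b) There are $\delta>0$ and $s_0$ such that, if $s\ge s_0$, $-z\in\Lambda_s$ and $|z|\le\delta s$, then*
$$V_s(z)\le\kappa\log s+C(1+|z|^2/s).$$

**Proof.** (a) For real $s\ge1$, define
$$\phi=\Big(1+\frac{\langle Mz,z\rangle}{2s^{6/5}}\Big)^{1/2},\qquad u(s,z)=-\kappa\log s-2s^{1/5}(\phi-1),$$
and put $y=1-1/\phi$. Then $\nabla u=-Mz/(s\phi)$, and
$$\begin{aligned}
s\,\Delta u&=-\frac{2\kappa}\phi+\frac{|Mz|^2}{2s^{6/5}\phi^3}\le-\frac{2\kappa}\phi+2\lambda_{\max}y,\\
s\langle A\nabla u,\nabla u\rangle&=2s^{1/5}\,\frac{\phi^2-1}{\phi^2},\\
-s\,\partial_su&=\kappa+\frac25s^{1/5}(\phi-1)-\frac65s^{1/5}\,\frac{\phi^2-1}\phi .
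\end{aligned}$$
Therefore
$$s\big(-\partial_su+\tfrac12\mathcal Nu\big)\le(\kappa+\lambda_{\max})y-\big(1+\tfrac45\phi\big)s^{1/5}y^2\le Cs^{-1/5}.\tag{6}$$

As a function of $\xi=s^{-3/5}z$, $\phi$ has $j$th derivatives $O((1+|\xi|)^{1-j})$. So, uniformly in $z$, we have $\|\nabla^ju\|\le Cs^{(1-3j)/5}$ for $j=1,2,3$, and $|\partial_s\mathcal Nu|\le Cs^{-9/5}$. Divide (6) by $s$, integrate over $[s,s+1]$, and use (2). This gives
$$\mathcal E[u(s,z+Y)]-u(s+1,z)\le Cs^{-6/5}.$$

Choose $s_1$ such that $\operatorname{osc}u(s,z+Y)\le\delta_0$ for all $s\ge s_1$ and all $z$. In round $i$, play the act given by Lemma 3.1(a) for $f=u(s_1+s-i,z+S_{i-1}+Y)$. The errors are summable, so when $z+S_s=0$,
$$G_s\ge u(s_1,0)-u(s_1+s,z)-C\ge\kappa\log s-C.$$
The bound on $V_s$ follows because expected gain never exceeds cost.

(b) We first choose $\delta$ and $s_0$ so that, for $j\ge s_0$, every $y\in\Lambda_j$ with $|y|\le2\delta j$ is a sum of $j$ steps. Consider the system
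$$\sum_xn_x=j,\qquad\sum_xn_xY(x)=y.$$
It has an integer solution, and its coefficients are integers in a basis of $\Lambda$. So every real solution is within a fixed distance of an integer one. The real solution $jP_{y/j}$ has all coordinates at least $cj$. A nearby integer solution is therefore nonnegative.

With $j$ rounds remaining, let $Z_j$ be the current position, starting from $Z_s=z$. Put $U_j=-Z_j/j$. While $j>s_0$ and $|U_j|\le3\delta/2$, draw the next outcome from $P_{U_j}$. Then
$$U_{j-1}-U_j=\frac{U_j-Y}{j-1}$$
has conditional mean zero and size $O(1/j)$. Let $J$ be the number of rounds remaining when this rule stops. If $s_0$ is large, then $|U_J|\le2\delta$. We can therefore finish at $0$ deterministically, at cost at most $CJ$.

Put $v=-z/s$ and $\bar U_j=U_{\max(j,J)}$. For $j>s_0$, Azuma's inequality gives $\Pr(J\ge j)\le Ce^{-cj}$ and $E|\bar U_j-v|^p\le Cj^{-p/2}$ for $p=1,3$. Thus $EJ\le C$. Orthogonality of the increments gives
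$$E\langle M\bar U_j,\bar U_j\rangle\le\langle Mv,v\rangle+\sum_{i=j+1}^s\frac{2\kappa+CE|\bar U_i|}{(i-1)^2}\le\frac{2\kappa}j+C\big(|v|^2+j^{-3/2}\big).$$
By Lemma 3.1(d), $Ed(P_{\bar U_j})\le\kappa/j+C(|v|^2+j^{-3/2})$. Summing over $j$ proves (b). $\square$

**Proof (of Theorem 4.1).** We have $\mathbf H(P_n^*)=nH(\tilde P)-V_n(0)$, and this is at most the minimax loss. Lemma 4.2(b) bounds the former from below, and Lemma 4.2(a) bounds the latter from above.

By the chain rule and Lemma 3.1(c), $D(P_n^*\|\tilde P^n)\le\zeta V_n(0)\le C\log(2n)$. Data processing gives
$$D(P_n^*\|\tilde P^n)\ge P_n^*(\mathcal B)\log(1/\tilde P(\mathcal B))-\log2,$$
which proves the last claim. $\square$

**Theorem 4.3 (the strong conditional limit theorem for generalized entropies).** *Let $m=m_n=o(n)$, and let $P_{n,m}^*$ be the law of the first $m$ outcomes under $P_n^*$. Then $D(P_{n,m}^*\|\tilde P^m)\to0$. In particular, the total variation distance tends to $0$.*

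**Proof.** Write $E^*$ for expectation under $P_n^*$, and put $K_j=E^*\sum_{i\le j}d((P_n^*)_i)$. By the chain rule and Lemma 3.1(c), it suffices to show that $K_m\to0$.

Choose $c_1\le1/2$ such that $bj\le\delta(n-j)$ for $j\le c_1n$. For such $j$, Nature could draw $j$ outcomes from $\tilde P$ at no cost and then continue optimally. Hence
$$K_j+E^*V_{n-j}(S_j)\le V_n(0)\le\tilde EV_{n-j}(S_j).$$
By Lemma 4.2, for a suitable $C_0$ the function $F=V_{n-j}-\kappa\log n+C_0$ satisfies $0\le F(S_j)\le C(1+|S_j|^2/n)$. Let $\tau_j$ be the total variation distance between the laws of $S_j$ under $P_n^*$ and $\tilde P$. By Cauchy–Schwarz,
$$K_j\le\sum_zF(z)\big(\tilde P(S_j=z)-P_n^*(S_j=z)\big)^+\le\big(\tau_j\,\tilde EF(S_j)^2\big)^{1/2}\le C\tau_j^{1/2}.\tag{7}$$
In particular, $K_j\le C$. Since $|E_PY|\le Cd(P)^{1/2}$, splitting $S_j$ into a martingale and a drift gives $E^*|S_j|\le C\sqrt j$.

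Choose integers $\ell\to\infty$ with $m\ell^\ell\le c_1n$. Among the pairs $(i,j)=(m\ell^p,m\ell^{p+1})$ with $0\le p<\ell$, one has $K_j-K_i\le C/\ell$. Consider the law that follows $P_n^*$ up to time $i$ and $\tilde P$ from then until time $j$. By Pinsker's inequality, it is within $C\ell^{-1/2}$ of $P_{n,j}^*$ in total variation.

Under both this law and $\tilde P$, the sum $S_j$ consists of $j-i$ steps of the $\tilde P$-walk plus an independent point of $\Lambda_i$. In both cases that point has expected length $O(\sqrt i)=o(\sqrt{j-i})$. By (4), a shift in $\Lambda_0$ of length $o(\sqrt N)$ changes the law of $S_N$ by $o(1)$ in total variation. Thus $\tau_j\to0$, and (7) gives $K_m\le K_j\to0$. $\square$

**Related Results.** For logarithmic loss, these theorems go back to Van Campenhout and Cover (1981) and Csiszár (1984). Growing blocks are treated by Diaconis and Freedman (1988), Dembo and Zeitouni (1996) and Grünwald (2008), on more general sample spaces. That work relies on the explicit form of the conditioned prior, which we do not have for other losses. Balsubramani (2026) gives another game-theoretic reading of the classical theorem.

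Lacker (2020) studies the cost $E_\Pi\sum_id(\Pi_i)$ for general convex $d$ and proves a Sanov theorem for it, at scale $n$. Theorem 4.1 resolves this cost, under an exact constraint, up to a bounded term. The martingale in Lemma 4.2(b) is the re-solving device of revenue management, where it yields $O(\log n)$ bounds (Jasin, 2014). Prediction by potentials is standard; see Cesa-Bianchi and Lugosi (2006).

## 5 Prediction Games with Unknown Horizon

### 5.1 When Maximum Entropy Can Be Beaten, and by How Much

One strategy must now serve for all $n$. We also allow a nondecreasing *tolerance* $r_n\ge0$, and put
$$\mathcal C_n(r)=\{x^n:|S_n|\le r_n\}.$$
The exact constraint is the case $r_n=0$.

**Theorem 5.1.** *There is a strategy with $G_n>0$ on $\mathcal C_n(r)$ for all large $n$ if and only if $k\ge3$ and $\sum_n(1+r_n)^{k-2}n^{-k/2}<\infty$.*

**Theorem 5.2 (Main Theorem: the attainable gains).** *Let $k\ge3$, let $\gamma$ be given by (1), and let $g_n\ge0$ be nondecreasing and unbounded. There is a strategy with $G_n\ge g_n$ on $\mathcal C_n(r)$ for all large $n$ if and only if*
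$$\sum_{n\ge1}\frac{(1+r_n)^{k-2}}{n^{k/2}}\exp\Big(\frac{k-2}{2\gamma}\,g_n\Big)<\infty.\tag{8}$$
*If (8) holds, then for every $\varepsilon>0$ the strategy can be chosen so that, in addition:*

1. *$G_n\ge-\varepsilon$ on every sequence of every length;*
2. *for some $c>0$, $G_n\ge c$ on $\mathcal C_n$ for every $n\ge1$.*

So the full improvement is available at a total risk of $\varepsilon$, even if the constraint turns out to be false.

By (1), the price of not knowing the horizon has leading coefficient
$$\kappa-\gamma=\sum_i\frac{\lambda_i}{2(\lambda_i+\gamma)}\,\lambda_i,$$
which is a weighted mean of the $\lambda_i$. The analogue of Grünwald's construction would mix the known-horizon strategies with the aggregating algorithm (Vovk, 1998). The mixability constant is at most $1/\lambda_{\max}$ (van Erven et al., 2012), so the usual bound certifies a coefficient of at most $\kappa-\lambda_{\max}$. This is smaller than $\gamma$ unless all $\lambda_i$ coincide, and it can be negative.

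**Example 5.3.** Take the Brier score on four outcomes, and constrain the frequencies to equal $p=(0.1,0.1,0.4,0.4)$. Then $k=3$. The $\lambda_i$ are the nonzero eigenvalues of $2(\operatorname{diag}p-pp^{\mathsf T})$, namely $0.2$, $0.32$ and $0.8$. With known horizon the coefficient of $\log n$ is $\kappa=0.66$. Mixing over horizons certifies no gain, since $\kappa-\lambda_{\max}=-0.14$. The true coefficient is $\gamma\approx0.175$, the positive root of $2\gamma^3+1.32\gamma^2=0.0512$.

Smoothness cannot be dropped. Take zero–one loss and binary sequences with equally many zeros and ones, so that $k=1$ and the robust Bayes act is a fair coin toss. Predicting the symbol that is currently behind, and tossing the coin at ties, gains $1/2$ at each return to a tie.

### 5.2 A James–Stein Potential

Let $k\ge3$, and define
$$\Gamma=\tfrac12(I+\gamma A)^{-1},\qquad\rho(z)=\langle\Gamma z,z\rangle^{1/2},\qquad\alpha(z)=2|\Gamma z|^2/\rho(z)^2 .$$
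The equation for $\gamma$ says precisely that $\operatorname{tr}\Gamma=1$. From $\Gamma=2\Gamma^2+2\gamma\Gamma A\Gamma$ we obtain
$$1-\alpha=2\gamma\langle A\Gamma z,\Gamma z\rangle/\rho^2.$$
Hence $0<\alpha\le1-\sigma$ for some constant $\sigma\in(0,1/2]$.

Let $u$ be a function of $\rho$, and write $\rho\,du/d\rho=-2\gamma\theta(\rho)$. For $z\ne0$ we have $\nabla u=-2\gamma\theta\,\Gamma z/\rho^2$, and so
$$\Delta u=-\frac{\gamma}{\rho^2}\big(2(1-\alpha)\theta+\alpha\rho\theta'\big),\qquad\langle A\nabla u,\nabla u\rangle=\frac{2\gamma}{\rho^2}(1-\alpha)\theta^2 .$$
Adding these gives the identity on which both directions of the main theorem rest:
$$\mathcal Nu=-\frac\gamma{\rho^2}\Big(\alpha\rho\theta'+2(1-\alpha)\theta(1-\theta)\Big).\tag{9}$$
In particular, $u=-2\gamma\log\rho$ solves $\mathcal Nu=0$ away from the origin.

To leading order, the act associated with this potential predicts that the next value of $T$ has mean $\tilde t+A\nabla u(S_n)$, which is
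$$\tilde t-2\gamma\,\frac{(M+\gamma I)^{-1}S_n}{\langle M(M+\gamma I)^{-1}S_n,S_n\rangle}.$$
For logarithmic loss this becomes $\tilde t-(k-2)S_n/|S_n|^2$, the correction of James and Stein (1961).

The factor $\theta$ plays the role of Baranchik's (1970) multiplier. The link between admissibility and recurrence in estimation is due to Brown (1971), and Ichihara (2013) studies related criticality questions for viscous Hamilton–Jacobi equations. When $A$ is a multiple of $I$, an exponential substitution makes $\mathcal Nu=0$ linear, as in Whittle's (1982) homing problem. We know of no earlier occurrence of the solution for general $A$.

The proofs use two lemmas. The first takes $\theta>1$ and gives Nature a way back to the constraint.

**Lemma 5.4.** *There is a constant $C$ with the following property. For every strategy, every history with $S_n=z_0$, and every $r\ge0$, some finite continuation ends with $|S|\le r$ and yields additional gain at most*
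$$2\gamma\log^+\frac{|z_0|}{1+r}+C.$$

**Proof.** We start with a crude bound. Given $z\in\Lambda$, (4) provides $j\le C(1+|z|^2)$ with $\tilde P(S_j=-z)\ge cj^{-k/2}$. By Lemma 3.1(c), the gain $G$ in the next $j$ rounds satisfies $\tilde Ee^{\eta G}\le1$. So from position $z$, some continuation reaches $0$ with additional gain at most
$$C_1\log(2+|z|).\tag{10}$$

Let $K$ be a large constant, fixed below. Choose $K'\ge2b$ such that $\rho(z)\ge K$ whenever $|z|\ge K'-b$, and put $r'=\max(r,K')$. If $|z_0|\le r'$, then either the empty continuation or (10) suffices. Otherwise put $\rho_0=\rho(z_0)$ and
$$u=-2\gamma\Big(\log\rho-\frac K\rho+\frac{(\rho/\rho_0)^\sigma}\sigma\Big),\qquad\text{so that}\qquad\theta=1+\frac K\rho+\Big(\frac\rho{\rho_0}\Big)^\sigma .$$
Since $\rho\theta'\le\sigma(\theta-1)$, (9) gives $\mathcal Nu\ge\gamma\sigma\theta(\theta-1)/\rho^2$.

On $\{\rho\ge K\}$ we may take $D_j=C\theta\rho^{-j}$ in (2), with $C$ independent of $K$ and $\rho_0$. The error is then $O(\theta^3\rho^{-3})$. Using $K/\rho\le\theta-1\le1+\rho^{1/2}$, its ratio to the lower bound on $\mathcal Nu$ is at most
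$$\frac{C\theta^2}{\rho(\theta-1)}\le C\Big(\frac1{\rho(\theta-1)}+\frac{\theta-1}\rho\Big)\le CK^{-1/2}.$$
So we can fix $K$, independently of $z_0$ and $r$, such that
$$\mathcal E[u(z+Y)]-u(z)\ge c\rho(z)^{-3}\qquad\text{whenever }\rho(z)\ge K.$$

While the position $z_i$ satisfies $|z_i|>r'$, choose the next outcome by Lemma 3.1(b) with $f=u(z_i+Y)$. After $i$ steps the additional gain is at most
$$u(z_i)-u(z_0)-c\sum_{j<i}\rho(z_j)^{-3}.\tag{11}$$

Suppose the procedure stops at $z_i$. Then $r'-b<|z_i|\le r'$, so $\rho(z_i)\ge\max(K,c(1+r))$. Thus (11) is at most $2\gamma\log(|z_0|/(1+r))+C$. If still $|z_i|>r$, then $|z_i|\le K'$, and (10) completes the path with bounded extra gain.

Suppose it never stops. Then (11) plus $C_1\log(2+|z_i|)$ is unbounded below. For a bounded path this is due to the sum in (11), and for an unbounded path it is due to the power term in $u$. Stop when this quantity is negative, and use (10). $\square$

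The second lemma takes $\theta<1$ and gives Statistician a nonnegative potential whose radius can grow with time.

**Lemma 5.5.** *There are bounded functions $u_R\ge0$ on $\mathbb R^k$, for $R\ge1$, with the following properties. The constants do not depend on $R$.*

*(a) $u_R(z)\ge2\gamma\log\frac R{1+|z|}-C$ for all $z$, and $u_R(z)\le C$ for $|z|\ge R$.*

*(b) $\operatorname{osc}u_R(z+Y)\le\delta_0$ for all $z$.*

*(c) $\mathcal E[u_{R'}(z+Y)]\le u_R(z)$ whenever $0\le\log(R'/R)\le c\,(R+|z|)^{-2}$.*

**Proof.** For a large constant $K$, put $w=(K^2+\rho^2)^{1/2}$ and $u=-2\gamma\log(K+w)$. This function is smooth, with
$$\theta=1-\frac Kw,\qquad\rho\theta'=\frac{K\rho^2}{w^3},\qquad2\theta(1-\theta)=\frac{2K\rho^2}{w^2(K+w)}\ge\frac{K\rho^2}{w^3}.$$
By (9), and by continuity at $0$, we have $\mathcal Nu\le-\gamma K/w^3$ everywhere. Homogeneity in $(K,z)$ gives $\|\nabla^ju\|\le Cw^{-j}$ for $j=1,2,3$, with $C$ independent of $K$.

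Choose $\nu\in(0,1]$ with $2\nu I\preceq A$ and $2\gamma\nu\le1$. Define
$$F(y)=\nu^{-1}\log(1+e^{\nu y}),\qquad u_R=F(u+2\gamma\log R),\qquad\pi=F'(u+2\gamma\log R).$$
Part (a) follows from $y^+\le F(y)\le y^++\nu^{-1}\log2$. Part (b) holds for large $K$, since $|\nabla u_R|\le C/K$.

For (c), we compute
$$\mathcal Nu_R=\pi\mathcal Nu-\pi(1-\pi)\big(\langle A\nabla u,\nabla u\rangle-\nu|\nabla u|^2\big)\le-\pi\Big(\frac{\gamma K}{w^3}+\nu(1-\pi)|\nabla u|^2\Big).$$
Both $|F''|$ and $|F'''|$ are at most $F'$. Also, $\pi$ and $w$ change by bounded factors within distance $b$. So we may take $D_j=C\pi w^{-j}$ in (2), and the error is at most $C\pi w^{-3}$, uniformly in $R$ and in large $K$. Fix $K$ so large that
$$\mathcal E[u_R(z+Y)]-u_R(z)\le-\pi\Big(w^{-3}+\tfrac\nu2(1-\pi)|\nabla u|^2\Big).$$

The bracket is at least $c(R+|z|)^{-2}$. For $\rho\le K$, its first term suffices. For $\rho>K$, use $|\nabla u|\ge c/w$ together with
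$$1-\pi=\Big(1+\big(R/(K+w)\big)^{2\gamma\nu}\Big)^{-1}\ge\tfrac12\min(1,w/R).$$
Finally, for $R\le R'\le2R$ we have $u_{R'}(z+Y)-u_R(z+Y)\le C\pi(z)\log(R'/R)$. This proves (c). $\square$

### 5.3 Proofs of the Theorems

**Proof (of Theorem 5.2).** Put $R_n=(1+r_n)e^{g_n/(2\gamma)}$. This sequence is nondecreasing and at least $1$, and (8) says that $\sum R_n^{k-2}n^{-k/2}<\infty$.

*Necessity.* Suppose that the series diverges and that some strategy has $G_n\ge g_n$ on $\mathcal C_n(r)$ for all $n\ge N$. Let $C$ be the constant of Lemma 5.4. Enlarge $N$ so that $g_N>C$, and choose $\beta>0$ with $2\gamma\log(1/\beta)>C$.

By Lemma 3.2(c), the first $n\ge N$ with $|S_n|\le\beta R_n$ is finite $\tilde P$-almost surely. Stop the nonnegative supermartingale $e^{\eta G_n}$ at this time. Its expectation is at most $1$, so there is a sequence $x^n$ with
$$n\ge N,\qquad|S_n|\le\beta R_n,\qquad G_n\le0.$$
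Extend it by Lemma 5.4 with $r=r_n$. The result lies in $\mathcal C_{n'}(r)$ for some $n'\ge n$, and
$$g_n\le g_{n'}\le G_{n'}\le(g_n+2\gamma\log\beta)^++C<g_n.$$
This is a contradiction.

*Sufficiency.* If (8) holds for $g_n$, it also holds for $g_n+\omega_n$, for some $\omega_n$ increasing slowly to infinity. It is therefore enough to obtain $G_n\ge g_n-C$, together with properties 1 and 2. Assume $\varepsilon\le1$. We use the potential of Lemma 5.5 near the constraint and a probabilistic potential far from it.

*Step 1: regular radii.* Put $\bar R_n=\sup_mR_m\min(1,n/m)$. Then $\bar R_n\ge R_n$, the sequence $\bar R_n$ is nondecreasing, and $\bar R_n/n$ is nonincreasing. Moreover,
$$\bar R_{2^j}2^{-j/2}\le C\sup_{i\ge j}2^{-(i-j)/2}R_{2^i}2^{-i/2}.$$
Raise this to the power $k-2$, bound the supremum by a sum, and sum over $j$. This shows that (5) holds for $\bar R$. Replacing $R$ by $\bar R$, we may assume that $R_n/n$ is nonincreasing. In particular, $\log(R_{n+1}/R_n)\le1/n$. Also $R_n^2=o(n)$, by (5).

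*Step 2: the outer potential.* We use a clock $t\in\mathbb Z$, which will start at a negative value. For an integer $N\ge1$ chosen below, define
$$W(t,z)=\tilde E\sup_{m\ge\max(t,N)}e^{-|z+S_{m-t}|/R_m},\qquad\chi(z)=\tilde E\sup_{i\ge0}e^{-|z+S_i|}.$$
These satisfy $\tilde EW(t+1,z+Y)\le W(t,z)$ and $\tilde E\chi(z+Y)\le\chi(z)$, and their logarithms are $1$-Lipschitz in $z$. We have $\chi(0)=1$. By Lemma 3.2(a) the walk is transient, so $\chi_1:=\tilde E\chi(Y)<1$.

For $t\ge N$, the value $W(t,z)$ does not depend on $N$ and is at least $e^{-|z|/R_t}$. We claim that
$$\lim_{t,\ell\to\infty}\ \sup_{|z|\ge\ell R_t}W(t,z)=0,\qquad\qquad\lim_{t\to-\infty}W(t,0)=0.\tag{12}$$
For fixed $\mu\ge1$, $W(t,z)$ is at most $e^{-\mu}$ plus the probability that $|z+S_i|\le\mu R_{t+i}$ for some $i\ge\max(0,N-t)$. It suffices to show that this probability tends to $0$. For the first limit, split the range of $i$ into three parts.

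- If $i\ge t$, then $R_{t+i}\le2R_i$, and Lemma 3.2(b) applies.
- If $\ell R_t^2\le i<t$, then $R_{t+i}\le2R_t$. Lemma 3.2(a) gives the bound $C\mu^{k-2}\ell^{1-k/2}$.
- If $i<\min(t,\ell R_t^2)$, then again $R_{t+i}\le2R_t$. Kolmogorov's inequality gives the bound $k\ell/(\ell-2\mu)^2$.

For the second limit, $R_{t+i}\le R_i$ and $i\ge-t$, so Lemma 3.2(b) applies. This proves (12).

Take $\zeta\ge\max(2,2b/\delta_0)$ in Lemma 3.1. For $B>0$, put
$$v_B(t,z)=\zeta^{-1}\log\big(1+\varepsilon\chi(z)+BW(t,z)\big).$$
The Lipschitz bound and Lemma 3.1(c) give
$$\operatorname{osc}v_B(t+1,z+Y)\le\delta_0,\qquad\mathcal E[v_B(t+1,z+Y)]\le v_B(t,z).\tag{13}$$

*Step 3: joining the potentials.* For $t\ge1$, let $U(t,z)=1+u_{R_t}(z)$. By Lemma 5.5(a), there is a $B_0$ with $U(t,z)\le B_0$ for $|z|\ge R_t$. Set $B_1=e^{\zeta B_0+2+b}$. By (12), Lemma 5.5(c) and $R_t^2=o(t)$, we can choose $\ell>1$ and then $N$ so that, for all $t\ge N$,
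$$\begin{aligned}
v_{B_1}(t,z)&\ge B_0&&\text{if }|z|\le(2+b)R_t,\\
v_{B_1}(t,z)&\le\tfrac12\log3<1&&\text{if }|z|\ge\ell R_t,\\
\mathcal E[U(t+1,z+Y)]&\le U(t,z)&&\text{if }|z|\le\ell R_t.
\end{aligned}\tag{14}$$
For $t\ge N$, define
$$\Phi(t,z)=\begin{cases}U(t,z),&|z|\le R_t,\\ \min\{U(t,z),v_{B_1}(t,z)\},&|z|>R_t.\end{cases}$$
Choose $B_2\ge B_1$ with $v_{B_2}(N,\cdot)\ge\Phi(N,\cdot)$. This is possible because $U(N,\cdot)$ is bounded and $W(N,z)\ge e^{-1}$ for $|z|\le R_N$. For $t<N$, put $\Phi(t,\cdot)=v_{B_2}(t,\cdot)$.

We claim that at every $(t,z)$ some act has gain at least $\Phi(t+1,z+Y)-\Phi(t,z)$. There are three cases, and in each the act is supplied by Lemma 3.1(a).

- Let $t<N$. Use (13) and $\Phi(t+1,\cdot)\le v_{B_2}(t+1,\cdot)$.
- Let $t\ge N$ and $\Phi(t,z)=U(t,z)$. Since $U\ge1$, the second line of (14) gives $|z|<\ell R_t$. Use the third line, Lemma 5.5(b), and $\Phi(t+1,\cdot)\le U(t+1,\cdot)$.
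- Let $t\ge N$ and $\Phi(t,z)<U(t,z)$. Then $|z|>R_t$ and $\Phi(t,z)=v_{B_1}(t,z)<B_0$. The first line of (14) gives $|z|>(2+b)R_t$, so $|z+Y|>2R_t\ge R_{t+1}$. Hence $\Phi(t+1,z+Y)\le v_{B_1}(t+1,z+Y)$, and (13) applies.

*Step 4: starting the clock.* By (12), choose an integer $\tau\ge1$ with $B_2W(-\tau,0)<\varepsilon(1-\chi_1)$. Then
$$\Phi_0:=\mathcal E[\Phi(1-\tau,Y)]\le\zeta^{-1}\log\big(1+\varepsilon\chi_1+B_2W(-\tau,0)\big)<\zeta^{-1}\log(1+\varepsilon).$$
In the first round, play the act with gain $\Phi(1-\tau,Y)-\Phi_0$. After $n\ge1$ outcomes, play the act of Step 3 for $(n-\tau,S_n)$. On every sequence,
$$G_n\ge\Phi(n-\tau,S_n)-\Phi_0 .$$
Property 1 follows from $\Phi\ge0$. Property 2 follows because $\Phi(t,0)\ge\zeta^{-1}\log(1+\varepsilon)$ for all $t$.

For $t\ge N$ and all $z$, we have $\Phi(t,z)\ge2\gamma\log(R_t/(1+|z|))-C$. This follows from Lemma 5.5(a) if $|z|\le R_t$, and from $\Phi\ge0$ otherwise. Since $R_{n-\tau}\ge R_n/2$ for $n\ge2\tau$, every sufficiently long sequence satisfies
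$$G_n\ge2\gamma\log\frac{R_n}{1+|S_n|}-C.$$
On $\mathcal C_n(r)$, the right side is at least $g_n-C$. $\square$

**Proof (of Theorem 5.1).** Suppose that $k\ge3$ and the series converges. Then (8) holds for some $g_n$ increasing slowly to infinity, and Theorem 5.2 supplies the strategy.

In all other cases, $|S_n|\le r_n$ infinitely often, $\tilde P$-almost surely. This follows from recurrence if $k\le2$, and from Lemma 3.2(c) if $k\ge3$. Suppose that $G_n>0$ on $\mathcal C_n(r)$ for all $n\ge N$. Stop at the first $n\ge N$ with $|S_n|\le r_n$. The nonnegative supermartingale $e^{\eta G_n}$ starts at $1$ and almost surely exceeds $1$ at this time, which is impossible. $\square$

## References

Balsubramani, A. (2026). The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Annals of Mathematical Statistics* 41.

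Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society* 6.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12.

Dembo, A. and Zeitouni, O. (1996). Refinements of the Gibbs conditioning principle. *Probability Theory and Related Fields* 104.

Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability* 1.

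Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proceedings of the Second Berkeley Symposium*.

van Erven, T., Reid, M. D. and Williamson, R. C. (2012). Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research* 13.

Grünwald, P. D. (2008). Entropy concentration and the empirical coding game. *Statistica Neerlandica* 62. arXiv:0809.1017.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32.

Ichihara, N. (2013). Criticality of viscous Hamilton–Jacobi equations and stochastic ergodic control. *Journal de Mathématiques Pures et Appliquées* 100.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62.

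Jaynes, E. T. (1978). Where do we stand on maximum entropy? In *The Maximum Entropy Formalism*. MIT Press.

Lacker, D. (2020). A non-exponential extension of Sanov's theorem via convex duality. *Advances in Applied Probability* 52. arXiv:1609.04744.

Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika* 15.

Van Campenhout, J. and Cover, T. (1981). Maximum entropy and conditional probability. *IEEE Transactions on Information Theory* 27.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences* 56.

Whittle, P. (1982). *Optimization over Time*, Volume I. Wiley.
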